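# Private Personalized Frequency Estimation for Arbitrary User Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds $m$ tokens from their own distribution over a vocabulary of size $d$ and wants a private estimate of that distribution. Setlur, Feldman and Talwar proposed grouping the users into $K$ clusters and finetuning each center locally. They analyzed this method for a well-separated Dirichlet mixture with a good initialization. We determine how many users it takes to match the *best possible* clustering and finetuning on an *arbitrary* population.

For each fixed integer $s\ge1$ and $m=d^{o(1)}$, we give a polynomial-time, jointly private federated protocol with $d^{s+o(1)}$ users. For every $K\le m^s$, its KL error exceeds the optimum by $O(\log m\sqrt{K^{1/s}/m})$. We then prove an unconditional lower bound for private aggregation protocols in which each user reports once: the excess remains $\Omega(K^{1/s}/m)$ until there are $d^{s+1-o(1)}$ users. Thus, for $K=m^a$ with fixed $a\ge1$, vanishing excess error takes $d^{\lfloor a\rfloor+1\pm o(1)}$ users. For the related task of choosing a personal dictionary, the two bounds match up to constants. A trusted curator with unlimited time needs only $d^{1+o(1)}$ users.

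## 1 Introduction

A keyboard user types too little to reveal their own word frequencies, and a single global histogram ignores how people differ. Setlur, Feldman and Talwar [29] formalized this tension as personalized frequency estimation under joint differential privacy. Their algorithm learns $K$ centers, assigns each user to one of them, and mixes that center with the user's empirical distribution. It does well on text data. Its convergence theorem, however, assumes a mixture of Dirichlets, separated centers and a good starting point, none of which a real population is known to provide.

In this paper, **we ask when a private federated protocol can match the optimal clustering with finetuning, with no assumption on the population**. We allow only a small additive loss, with approximation factor one. The answer is a staircase. Nearly $d$ users suffice when $K\ll m$. About $d^2$ are necessary and sufficient when $m\le K\ll m^2$, about $d^3$ when $m^2\le K\ll m^3$, and so on.

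The table states the results for fixed $s$, fixed privacy level, $m=d^{o(1)}$ and $2\le K\le m^s$. Both regrets are defined in Section 2.

| | Users | KL regret | Coverage regret |
|---|---|---|---|
| Our efficient protocol (Thm. 3.5) | $d^{s+o(1)}$ | $O(\log m\sqrt{K^{1/s}/m})$ | $O(\sqrt{K^{1/s}/m})$ |
| Any private federated protocol (Thm. 4.1) | up to $d^{s+1-o(1)}$ | $\Omega(K^{1/s}/m)$ | $\Omega(\sqrt{K^{1/s}/m})$ |
| Curator, exponential time (Prop. 3.6) | $d^{1+o(1)}$ | as in the first row | as in the first row |

**Statistical heterogeneity:** Our algorithm never looks for the clusters. It maintains a predictor and audits it against each user's Good–Turing estimate. The audit controls the $2s$-th moment of the prediction error along every finetuned center, so a maximum over $K$ centers costs only a factor $K^{1/(2s)}$. A predictor that fails the audit can be improved.

**Privacy:** The audit is a cut-norm problem for a matrix with about $d^s$ rows, distributed among the users. Adding noise to the whole matrix is too expensive, and the noisy power method can be drawn to eigenvectors concentrated on a few coordinates. We show that a *clipped* power method finds a large cut with no assumption on coherence or spectral gap. It uses only noisy sums, so no step of our protocol needs centrally held data.

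**Lower bounds:** We hide an error-correcting code inside a single Dirichlet cluster. The codewords give $K$ useful centers, but their effect on the data appears only in correlations among at least $2s+2$ tokens. The same instance defeats low-degree tests. This is evidence that efficient algorithms face the staircase even without privacy.

## 2 Problem definition

We write $P[v]$ for the mass of token $v$. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries. Logarithms are natural. In bounds, $C$ and $c$ denote positive absolute constants. The privacy parameter satisfies $0<\rho\le1$.

**Setup.** Let $\mathcal V$ be a vocabulary of size $d\ge2$. A *population* is any distribution $\pi$ on $\Delta(\mathcal V)$. Each user $u$ independently draws $Q_u\sim\pi$ and a dataset $\mathcal S_u$ of $m\ge2$ i.i.d. tokens from $Q_u$. Its empirical distribution is $\widehat Q_u$.

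**Goal.** User $u$ outputs a distribution $\widetilde Q_u$. The *KL regret* is $\frac1n\sum_u\mathbb E\,\mathrm{KL}(Q_u\|\widetilde Q_u)-\mathrm{OPT}_K(\pi)$, where

$$\mathrm{OPT}_K(\pi)=\inf_{P_c\in\Delta(\mathcal V),\ \lambda_c\in[0,1]}\ \mathbb E\min_{c\in[K]}\mathrm{KL}\big(Q\,\big\|\,(1-\lambda_c)P_c+\lambda_c\widehat Q\big).$$

This benchmark knows $\pi$ when choosing centers and finetuning weights, and knows $Q$ when assigning a user. Setting every $\lambda_c=0$ gives the population version of the clustering objective of [29].

In the *coverage* problem, a size $h$ is given and user $u$ outputs a dictionary $\widetilde W_u$ of at most $h+m$ tokens. The *coverage regret* is

$$\max_{|W_1|,\dots,|W_K|\le h}\ \mathbb E\max_c Q(W_c\cup\mathcal S)\ -\ \frac1n\sum_u\mathbb E\,Q_u(\widetilde W_u).$$

**Definition 2.1 (Federated protocol).** Users are listed in a public order. In each round the server uses the transcript so far to choose a *cohort*, consisting of the next users who have not yet reported. It also chooses a possibly randomized vector-valued map $f$ and a noise distribution. It observes $\sum_{u\in\text{cohort}}f(\mathcal S_u)+Z$, with independent noise $Z$. At the end, each user computes an output from their own data and the transcript.

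The protocol is *$\rho$-private* if, in every round and for every dataset $\mathcal S$, the laws of $f(\mathcal S)+Z$ and $f(\perp)+Z$ have Rényi divergence at most $\rho q$ at every order $q>1$, in both directions. Here $\perp$ stands for a deleted user.

The transcript is then user-level $\rho$-zCDP [6], and the outputs are $\rho$-zero-concentrated jointly private, as in [29]. Cohorts of size one give sequentially interactive local privacy.

Our federated algorithms use only *noisy averages*. These have $\|f\|_2\le1$, $f(\perp)=0$ and $Z\sim\mathcal N(0,I/(2\rho))$, and the sum is divided by the cohort size. Such a round is $\rho$-private [6].

## 3 Private algorithm for matching the best clustering

Fix an integer $s\ge1$. Write a dataset as $(S,X)$, where $X$ is the last token. Let $N_v$ be the count of $v$ among the $m-1$ tokens of $S$.

We treat both goals as instances of one *decision problem*. Each $S$ has a nonempty compact set of actions $\mathcal A(S)\subseteq[-1,1]^{\mathcal V}$, and action $a$ pays $\langle Q,a\rangle$. Proofs for this section are in Appendix C.

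### 3.1 Scoring finetuned centers locally

Let $\Omega=\mathcal V\times\{0,\dots,m-1\}$. A *rule* is a function $g:\Omega\to[-1,1]$. It takes the action $g_S[v]=g(v,N_v)$. A rule is *admissible* if $g_S\in\mathcal A(S)$ for all $S$. It is *stable* if

$$|g(v,k+1)-g(v,k)|\le \frac{2}{k+1}\qquad\text{for all }v,k.$$

After truncation and rescaling, the logarithm of a finetuned center is a stable rule.

Define the Good–Turing vector $G_S\in\Delta(\Omega)$ by $G_S(v,k)=\frac{k+1}{m-1}\mathbb 1[N_v=k+1]$. It estimates the payoff of a rule from the same tokens on which the rule was finetuned.

**Lemma 3.1 (Good–Turing scores).** *Let $\kappa=16s^{3/2}/\sqrt m$. For every $Q$ and every stable $g$,*
$$\big\|\langle g,G_S\rangle-\langle Q,g_S\rangle\big\|_{L^{2s}}\le2\kappa .$$

### 3.2 Auditing a predictor on the population

A *predictor* maps $S$ to a distribution $R=R(S)$. Let $e_v\in\mathbb R^\Omega$ be the basis vector at $(v,N_v)$. Define

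$$r=\tfrac12\Big(G_S-\sum_vR[v]e_v\Big),\qquad A(S,v)=\mathrm{Sym}\Big(r^{\otimes s}\,\big(r^{\otimes(s-1)}\otimes e_v\big)^{\top}\Big),$$

where $\mathrm{Sym}(A)=(A+A^\top)/2$. These matrices have $D=(dm)^s$ rows. User $u$ can compute

$$A_u=\tfrac12\Big(A(S,X)-\sum_vR[v]A(S,v)\Big),\qquad\text{and }\ \|A_u\|_1\le1. \tag{1}$$

Let $M=\mathbb EA_u$ and $\beta=m^{-s}$. We say that $R$ *fails the audit* if $z^\top Mz\ge\beta$ for some $z=g^{\otimes s}$ with $g\in[-1,1]^\Omega$.

**Lemma 3.2 (Audit).**

*(i) If $R$ does not fail the audit, then any stable rules $g_1,\dots,g_K$ satisfy $\mathbb E\max_c\langle Q-R,(g_c)_S\rangle\le6\kappa K^{1/(2s)}$.*

*(ii) For $x,y\in[-1,1]^D$, the test $H[v]=x^\top A(S,v)y$ takes values in $[-1,1]$, and $\mathbb E\langle Q-R,H\rangle=2x^\top My$.*

By part (ii), any bounded pair $x,y$ with $x^\top My>0$ exposes an error of $R$. We never have to find the rank-one witness $g^{\otimes s}$.

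### 3.3 Finding a test with user-level privacy

For an even integer $T\ge2$ and a large constant $C_0$, set

$$\theta=\frac{\beta}{10}\big(7\sqrt D\big)^{-1/T},\qquad \omega=\frac\theta T\Big(\frac\beta{10}\Big)^T,\qquad b=\Big\lceil \frac{C_0D\log D}{\omega^4\sqrt\rho}\Big\rceil. \tag{2}$$

The *envelope* of $p\in\mathbb R^D$ is the probability vector proportional to $\max(p_i,0)+1/D$.

**Algorithm 1: PrivateCut.** Every noisy average uses a fresh cohort of $b$ users.

1. Let $w$ be the envelope of the noisy average of the vectors $\big(\sum_j|A_u[i,j]|\big)_{i\le D}$.
2. Draw $x_0$ with independent coordinates of density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$.
3. For $t=1,\dots,T$, let $y_t$ be the noisy average of $A_ux_{t-1}$. Let $x_t[i]$ be $y_t[i]/(9\theta w_i)$ clipped to $[-1,1]$.
4. Return $(x,y)=(x_t,x_{t-1})$ for a uniformly random $t\in[T]$.

**Lemma 3.3 (Private cuts).** *Let the $A_u$ be any i.i.d. symmetric matrices with $\|A_u\|_1\le1$ and mean $M$. Algorithm 1 always satisfies $\mathbb E[x^\top My]\ge-\omega^2$. If $z^\top Mz\ge\beta$ for some $z\in[-1,1]^D$, then $\mathbb E[x^\top My]\ge2\omega-\omega^2$.*

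The proof differentiates the iteration along $z$. If few coordinates were clipped, this derivative would be larger on average than a bounded function allows. So many coordinates are clipped, and each of them contributes to the cut.

### 3.4 Putting it all together

Take $T=2\lceil\sqrt{\log(dm)/\log m}\,\rceil$ in (2), and let $J=\lceil\omega^{-4}\log d\rceil$.

**Algorithm 2: AuditBoost.** Start with $R_1(S)$ uniform. For $j=1,\dots,J$:

1. Let $a_j(S)$ maximize $\langle R_j(S),a\rangle$ over $\mathcal A(S)$, with a fixed rule for ties.
2. Run PrivateCut on the matrices (1) for $R_j$ and publish the resulting pair. Let $H_j$ be its test from Lemma 3.2(ii).
3. Set $R_{j+1}[v]\propto R_j[v]\exp\big(\omega^2(H_j[v]-\omega a_j[v])\big)$.

Return the policy $a=a_j$ for a uniformly random $j\in[J]$.

A user evaluates $R_j(S)$ and $a_j(S)$ on their own device by replaying the published pairs.

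**Theorem 3.4 (Competing with $K$ stable rules).** *Algorithm 2 is $\rho$-private and uses at most*
$$n_s=\rho^{-1/2}\,d^{\,s}\exp\!\Big(Cs\sqrt{\log m\,\log(dm)}\Big)$$
*users. For every population, every $K$ and all stable admissible rules $g_1,\dots,g_K$, a fresh user satisfies*
$$\mathbb E\max_c\langle Q,(g_c)_S\rangle-\mathbb E\langle Q,a(S)\rangle\le97\,s^{3/2}\sqrt{K^{1/s}/m}.$$

For KL error we measure payoffs relative to a finetuned global average. This keeps $d$ out of the regret. Put $B=m^{s+1}$ and $L=\log(4mB)$.

**Algorithm 3: EndToEnd.** Split the users into two halves. Each half runs steps 1 and 2. Each user performs step 3 with the results of the other half.

1. Take the noisy average of the indicator vectors $\mathbb 1_X$ over $\lceil36d\log(4d^2)/\sqrt\rho\rceil$ users. Let $\mu$ be the equal mixture of its envelope and the uniform distribution. Put $\mu_S[v]=\mu[v]+N_v/m$.
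2. Run AuditBoost with the actions $\frac1L\log(F/\mu_S)$, where $F$ ranges over vectors with $\mu_S/(4m)\le F\le B\mu_S$ and $\sum_vF[v]\le1$.
3. Let $F^*$ be the vector selected on $S$. Output the normalization of $(1-\frac1{2m})F^*+\frac1{2m}\mathbb 1_X$.

**Theorem 3.5 (End-to-end guarantee).** *Let $n\ge4n_s$. Algorithm 3 is a $\rho$-private federated protocol and uses $\mathrm{poly}(n)$ real arithmetic operations. For every population, and simultaneously for all $K\le m^s$, its KL regret is at most*
$$Cs^{5/2}\log m\,\sqrt{K^{1/s}/m}.$$
*With the same resources, coverage regret at most $98s^{3/2}\sqrt{K^{1/s}/m}$ is achievable for every $h$.*

### 3.5 Extending the algorithm to a trusted curator

With direct access to the data, an exhaustive search can replace PrivateCut.

**Proposition 3.6.** *An exponential-time curator attains the regret bounds of Theorem 3.5 under $\rho$-zero-concentrated joint privacy with $\rho^{-1/2}m^{Cs}d\log d$ users.*

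The factor $d^s$ is therefore not forced by statistics or by joint privacy alone. We next show that federated protocols cannot avoid it.

## 4 Lower bounds in a stylized data model

Proofs for this section are in Appendix D.

**Theorem 4.1 (Lower bound).** *Let $s\ge1$ and $2\le K\le m^s$. Let $d\ge Cm^2$ be a power of two, and suppose*
$$n\le\frac{c}{\sqrt\rho\;m\log d}\Big(\frac d{2m}\Big)^{s+1}.$$
*Then every $\rho$-private federated protocol has KL regret at least $cK^{1/s}/m$ on some population. For $h=d/2$, every such protocol has coverage regret at least $c\sqrt{K^{1/s}/m}$ on some population. Running time, message length and the number of rounds are unrestricted.*

**Null model.** Let $\alpha=144m$ and $\pi_0=\mathrm{Dir}(\alpha/d,\dots,\alpha/d)$. This is the model of [29] with one cluster. In this section and Appendix D, $N_v$ counts all $m$ tokens. The posterior mean of $Q$ under $\pi_0$ is the finetuned uniform distribution

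$$F_0[v]=\frac{\alpha/d+N_v}{\alpha+m}\ \ge\ \frac1{2d}.$$

**Planted model.** Let $\ell$ be the largest power of two with $2\ell^s\le K$, so that $K^{1/s}/4\le\ell\le m$. Lemma B.4 gives a $(2s+1)$-wise uniform random vector $y\in\{\pm1\}^\ell$ that takes at most $K$ values.

Label the tokens $v=(i,j,\varepsilon)$ by a block $i\in[\ell]$, a pair $j\in[d/(2\ell)]$ within the block, and a sign $\varepsilon$. A secret $\sigma\in\{\pm1\}^{d/2}$ assigns a sign to each pair. Define the block imbalances

$$\Delta_i=\sum_{j,\varepsilon}\varepsilon\,\sigma_{ij}\,Q[i,j,\varepsilon].$$

To sample from the population $\pi_\sigma$, draw $y$ and flip each coordinate independently with probability $1/4$, obtaining $y'$. Then draw $Q\sim\pi_0$. In each block with $\operatorname{sign}\Delta_i\ne y'_i$, swap the two masses in every pair.

**The hidden clusters are useful.** Put $\chi_v=y_i\varepsilon\sigma_{ij}$ and $\gamma=\frac1{120}\sqrt{\ell/m}$. A user leans toward the tokens with $\chi_v=1$, even after the tokens already seen are discounted.

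**Lemma 4.2.** *For every $\sigma$ and every $\phi:\mathbb N\to[0,1]$ with $\phi(0)=1$, a user from $\pi_\sigma$ satisfies $\mathbb E\sum_vQ[v]\,\phi(N_v)\,\chi_v\ge\gamma$.*

**The hidden clusters cannot be found.**

**Lemma 4.3.** *Fix a user $u$ in a $\rho$-private federated protocol. Consider the joint law of $Q_u$, $\mathcal S_u$ and the output of $u$. Its version under $\pi_\sigma$, averaged over a uniform $\sigma$, is within total variation distance $\eta=4n\sqrt\rho\,(2m/d)^{s+1}$ of its version under $\pi_0$.*

Combining the upper and lower bounds gives the number of users.

**Corollary 4.4 (User complexity).** *Fix $\rho$ and a real $a\ge1$. Let $m\to\infty$ and $K=\lceil m^a\rceil$, and let $d$ be a power of two with $\log m=o(\log d)$. For both KL and coverage, the number of users that a $\rho$-private federated protocol needs for worst-case regret $o(1)$ is*
$$d^{\lfloor a\rfloor+1\pm o(1)}.$$

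**Algorithms without privacy.** A statistic has *samplewise degree* at most $t$ if it is a sum of terms that each depend on at most $t$ users [5].

**Proposition 4.5 (Low-degree bound).** *Give each user $m+1$ tokens. Let $\mathbb E_1$ denote expectation under $\pi_\sigma$ with uniform $\sigma$, and let $\mathbb E_0$ denote expectation under $\pi_0$.*

*(i) Any algorithm with $n$ users and KL regret at most $\gamma^2/8$ on every $\pi_\sigma$ yields a test between the two models. The test has error at most $1/10$, uses $O(nm^2\log^2d)$ users and has polynomial overhead.*

*(ii) Let $t\ge2$ and $x=2t(m+1)^2/d\le1$. Every statistic $f$ of $n'$ users with samplewise degree at most $t$ satisfies*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\big(e^{n'x^{s+1}}-1\big)\operatorname{Var}_0f.$$

**Takeaways.** For fixed $s$, the optimal coverage regret is $\Theta(\sqrt{K^{1/s}/m})$ throughout the range $d^{s+o(1)}\le n\le d^{s+1-o(1)}$. Within this range, more users help by at most a constant factor. At the next power of $d$ a higher moment becomes usable, and the exponent of $K$ drops.

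## 5 Related work

**Clustered and private personalization.** The problem and the finetuning rule are from [29]. The convergence results of [12, 29] assume separated clusters and a good initialization. Mansour et al. [23] give generalization bounds for clustered personalization, without an efficient global optimizer. Rabani et al. [27] recover an exact mixture of $K$ histograms from $2K-1$ tokens per user. Chaudhuri and McGregor [7] approximate KL clustering when the distributions are known. Aliakbarpour et al. [1] separate several privacy models for personalization with a curator.

Among assumption-free efficient methods, the closest are max-norm and trace-norm relaxations [30], with a jointly private version in [19]. Their guarantees against rank-$K$ competitors need at least on the order of $K$ observations per user, which corresponds to our case $s=1$. We know of no earlier polynomial-time guarantee of our type, private or not, that allows $m=K^{\delta}$ for every fixed $\delta>0$.

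**Higher moments and planted problems.** The use of high moments to reduce the dependence on the number of clusters comes from [18, 22]. Kong et al. [20] and Diakonikolas et al. [9] use it to reduce batch sizes in regression, when a fraction of the batches share one exact parameter. Our clusters need not be concentrated at all. Tensor flattening, planted $t$-wise uniform distributions and the associated sample thresholds are familiar from tensor completion and random constraint satisfaction [4, 11, 21].

**Testing and private aggregation.** Improving a predictor against tests and then best-responding to it follows multicalibration and loss outcome indistinguishability [13, 17]. Algorithm 1 modifies the noisy power method [16], whose sharpest private guarantees depend on coherence. Private cut approximation has been studied with a curator [10, 14]. Lemma 4.3 adapts the hybrid argument of Cheu and Ullman [8]. Asi et al. [3] prove lower bounds for selection from noisy aggregates when the same users may be queried repeatedly.

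**Distribution estimation in KL divergence.** Competitive guarantees for a single distribution appear in [15, 26]. We use the Good–Turing identity to evaluate competitors, and not as the final estimate.

## 6 Conclusion

The best clustering with finetuning can be matched on every population, privately and in polynomial time, as soon as each user holds $K^{\Omega(1)}$ tokens. The price is a power of the vocabulary size in the number of users. For federated protocols we determined that power.

# Appendices

## A Limitations

For KL error we determine the number of users needed for vanishing regret, but not the exact rate. The rate lies between $K^{1/s}/m$ and, up to a logarithm, its square root.

Theorem 4.1 assumes that each user reports once. For efficient algorithms outside this model, including those that revisit users as in [29], we have only the evidence of Proposition 4.5.

Users are drawn independently from the population and hold equally many tokens. The overhead in $n_s$ is large, and we make no claim about practical performance.

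## B Useful lemmas

**Lemma B.1 (Rio [28]; Bonami, see [25]).** *Let $p\ge2$.*

*(a) Martingale differences $d_i$ satisfy $\|\sum_id_i\|_{L^p}^2\le(p-1)\sum_i\|d_i\|_{L^p}^2$.*

*(b) For uniform signs $\sigma$ and $\sigma^U=\prod_{i\in U}\sigma_i$, we have $\|\sum_Ua_U\sigma^U\|_{L^p}^2\le\sum_U(p-1)^{|U|}a_U^2$.*

**Lemma B.2.** *If $N\sim\mathrm{Bin}(k,q)$ and $p\ge1$ is an integer, then $\|q/(N+1)\|_{L^p}\le p/(k+1)$.*

*Proof.* We have $(N+1)\cdots(N+p)\le p!\,(N+1)^p$. Also,
$$\mathbb E\frac{q^p}{(N+1)\cdots(N+p)}=\frac{k!}{(k+p)!}\sum_{j=0}^k\binom{k+p}{j+p}q^{j+p}(1-q)^{k-j}\le(k+1)^{-p}.$$
Combine these and use $p!\le p^p$. □

**Lemma B.3 (Envelope).** *Let at least $\Gamma D/\sqrt\rho$ users, with $\Gamma\ge1$, hold i.i.d. nonnegative vectors in $\mathbb R^D$ of $\ell_1$ norm at most one and mean $\bar p$. With probability at least $1-4De^{-\Gamma/36}$, for every $i$, both the plain and the noisy average are within $\frac12(\bar p_i+1/D)$ of $\bar p_i$. On this event the envelope $w$ of the noisy average satisfies $w_i\ge(\bar p_i+1/D)/6$.*

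*Proof.* Let $t=\frac14(\bar p_i+1/D)$. Coordinate $i$ lies in $[0,1]$ and has variance at most $4t$. By Bernstein's inequality, the sampling error exceeds $t$ with probability at most $2e^{-\Gamma Dt/9}\le2e^{-\Gamma/36}$. The noise has standard deviation at most $1/(\sqrt2\,\Gamma D)$, so it exceeds $t$ in absolute value with probability at most $2e^{-\Gamma^2/16}$. Take a union bound.

On the resulting event, the unnormalized envelope lies between $\frac12$ and $\frac32$ times $\bar p_i+1/D$. Its total mass is therefore at most 3. □

**Lemma B.4 (Dual BCH codes; see [2]).** *If $\ell$ is a power of two, there is a $(2s+1)$-wise uniform $y\in\{\pm1\}^\ell$ taking at most $2\ell^s$ values.*

*Proof.* Index the coordinates by $x\in\mathbb F_\ell$. For uniform $a_0\in\mathbb F_2$ and $a_1,\dots,a_s\in\mathbb F_\ell$, set
$$y_x=(-1)^{a_0+\mathrm{Tr}(a_1x+a_2x^3+\dots+a_sx^{2s-1})}.$$
Suppose $I\ne\emptyset$ and $\mathbb E\prod_{x\in I}y_x\ne0$. Then $\sum_{x\in I}x^j=0$ for $j=0$ and for odd $j<2s$. Squaring extends this to all $j\le2s$. Vandermonde matrices are nonsingular, so $|I|\ge2s+2$. □

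## C Missing proofs from Section 3

### C.1 Proof of Lemma 3.1

Let $m'=m-1$, $p=2s$ and $S=(X_1,\dots,X_{m'})$. Put

$$U=\sum_vQ[v]\,g(v,N_v),\qquad V=\langle g,G_S\rangle=\frac1{m'}\sum_{v:N_v\ge1}N_v\,g(v,N_v-1).$$

Let $U_i$ and $V_i$ be the same sums with $X_i$ removed from the counts, keeping the factor $1/m'$. Let $N'$ be the count of $X_i$ among the other tokens. Given $X_i$, it is $\mathrm{Bin}(m'-1,Q[X_i])$. Stability gives

$$|U-U_i|\le\frac{2Q[X_i]}{N'+1},\qquad m'|V-V_i|\le|g(X_i,N')|+N'\,|g(X_i,N')-g(X_i,N'-1)|\le3,$$

where the last product is read as zero if $N'=0$. By Lemma B.2, $\|U-U_i\|_{L^p}\le2p/m'$ and $\mathbb E|U-U_i|\le2/m'$.

Since $U_i-V_i$ does not depend on $X_i$, the $i$-th Doob martingale difference of $U-V$ has $L^p$ norm at most $2(2p+3)/m'\le7p/m'$. Lemma B.1(a) bounds the centered $L^p$ norm of $U-V$ by $7p^{3/2}/\sqrt{m'}$.

Finally, $V$ is the average over $i$ of $g(X_i,N')$, so $\mathbb EV=\mathbb EU_1$. Hence $|\mathbb E(U-V)|\le2/m'$. Altogether,
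$$\|U-V\|_{L^p}\le8p^{3/2}/\sqrt{m'}\le32s^{3/2}/\sqrt m.\qquad\square$$

### C.2 Proof of Lemma 3.2

Both $G_S$ and $\sum_vR[v]e_v$ are probability vectors. Hence $\|r\|_1\le1$ and $\|A(S,v)\|_1\le1$. Given $(Q,S)$, the token $X$ has law $Q$. Part (ii) now follows from (1).

For part (i), fix a stable $g$. Put $Y=\langle g,r\rangle$ and $Y'=\frac12\langle Q-R,g_S\rangle$. All norms below are in $L^{2s}$ over $(Q,S)$. Lemma 3.1 gives $\|Y-Y'\|\le\kappa$. For $z=g^{\otimes s}$, Hölder's inequality gives

$$z^\top Mz=\mathbb E\big[Y^{2s-1}Y'\big]\ge\|Y\|^{2s-1}\big(\|Y\|-\kappa\big).$$

If $\|Y\|\ge2\kappa$, the right side is at least $\kappa^{2s}\ge\beta$, and $R$ fails the audit. So $\|Y\|<2\kappa$ and $\|2Y'\|\le6\kappa$. Applying this to each $g_c$ gives
$$\mathbb E\max_c|2Y'_c|\le\Big(\sum_c\|2Y'_c\|^{2s}\Big)^{1/(2s)}\le6\kappa K^{1/(2s)}.\qquad\square$$

### C.3 Proof of Lemma 3.3

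Let $\Gamma=C_0\omega^{-4}\log D$ and $\delta=4De^{-\Gamma/36}$. For large $C_0$ we have $\delta\le\omega^2$ and $2/\sqrt\Gamma\le\omega^2$. By (2), also $\omega\le\beta/10$ and $(T+1)\omega\le1$.

**Clipped coordinates give a cut.** Let $C_t=\{i:|y_t[i]|>9\theta w_i\}$. The vectors $x_t$ and $y_t$ agree in sign, so $x_t^\top y_t\ge9\theta\,w(C_t)$. The cohort is fresh and $\|A_ux_{t-1}\|_2\le1$, so

$$\mathbb E\|y_t-Mx_{t-1}\|_1\le\sqrt{D/b}+\frac{D}{b\sqrt{2\rho}}\le\omega^2 .$$

Therefore

$$\mathbb E[x^\top My]\ge\frac{9\theta}T\sum_{t=1}^T\mathbb E\,w(C_t)-\omega^2. \tag{3}$$

This proves the first claim. Now assume that a witness $z$ exists.

**An idealized iteration.** Let $\bar p_i=\mathbb E\sum_j|A_u[i,j]|$. By Lemma B.3, with probability at least $1-\delta$ we have $w_i\ge(\bar p_i+1/D)/6$ for all $i$. Fix such a $w$.

Let $\widehat M_t$ be the plain average of $A_u$ over cohort $t$. Call the cohort *good* if $\sum_j|\widehat M_t[i,j]|\le9w_i$ for all $i$. By Lemma B.3, this has probability at least $1-\delta$. Define

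$$B_t=\tfrac19\operatorname{diag}(w)^{-1}\widehat M_t\cdot\mathbb 1[\text{cohort $t$ is good}].$$

In the *idealized* iteration, $\widehat M_t$ is replaced by zero for bad cohorts. Thus $x_t$ is the clipping of $(B_tx_{t-1}+\zeta_t)/\theta$, with independent nondegenerate Gaussian noise $\zeta_t$.

The $B_t$ are i.i.d. They are contractions in $\ell_\infty$ and are self-adjoint for $\langle x,x'\rangle_w=\sum_iw_ix_ix'_i$. Since $|z^\top\widehat M_tz|\le1$, their mean $\bar B$ satisfies $\langle z,\bar Bz\rangle_w\ge(\beta-\delta)/9\ge\beta/10$. The spectral measure of $z$ for $\bar B$ has mass $\langle z,z\rangle_w\le1$, and $T$ is even. Independence and Hölder's inequality therefore give

$$\mathbb E\langle z,B_T\cdots B_1z\rangle_w=\langle z,\bar B^{\,T}z\rangle_w\ge(\beta/10)^T, \tag{4}$$

where $\bar B^{\,T}$ is the $T$-th power.

**Differentiating along the witness.** With the matrices and noise fixed, $f(x_0)=\langle z,x_T\rangle_w$ is Lipschitz and $|f|\le1$. Almost surely no coordinate falls exactly on a clipping threshold. Let $\Pi_t$ zero the coordinates in $C_t$. The chain rule gives

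$$\partial_zf=\theta^{-T}\langle z,\Pi_TB_T\cdots\Pi_1B_1z\rangle_w .$$

We compare this product with the unclipped one:

$$B_T\cdots B_1-\Pi_TB_T\cdots\Pi_1B_1=\sum_{t=1}^TB_T\cdots B_{t+1}(I-\Pi_t)B_t\,\Pi_{t-1}B_{t-1}\cdots\Pi_1B_1 .$$

In the $t$-th term of the quadratic form at $z$, move $B_T\cdots B_{t+1}$ to the left argument by self-adjointness. Both arguments then have sup norm at most one, and the right argument is supported on $C_t$. So the term is at most $w(C_t)$ in absolute value. With (4), we get

$$\theta^T\,\mathbb E\,\partial_zf\ge(\beta/10)^T-\sum_t\mathbb E\,w(C_t). \tag{5}$$

**The derivative is small on average.** The density $\frac{15}{16}(1-x^2)^2$ vanishes at $\pm1$. Its logarithmic derivative $-4x/(1-x^2)$ has mean 0 and variance 10. Integration by parts in $x_0$ and Cauchy–Schwarz give
$$\mathbb E\,\partial_zf\le\sqrt{10}\,\|z\|_2\le\sqrt{10D}.$$
Since $\theta^T\sqrt{10D}\le\frac12(\beta/10)^T$, inequality (5) yields $\sum_t\mathbb E\,w(C_t)\ge\frac12(\beta/10)^T$ for the idealized iteration.

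Except with probability $(T+1)\delta$, the envelope satisfies the assumed bound and the two iterations coincide. Substituting in (3),

$$\mathbb E[x^\top My]\ge\tfrac92\omega-9\theta(T+1)\delta-\omega^2\ge2\omega-\omega^2.\qquad\square$$

### C.4 Proof of Theorem 3.4

Each user contributes to at most one noisy average, with a vector of $\ell_1$ norm at most one. This gives privacy. The number of users is $J(T+1)b$. Our choice of $T$ gives

$$\log\tfrac1\omega=\log T+(T+1)\log(10m^s)+\tfrac1T\log(7\sqrt D)=O\big(s\sqrt{\log m\log(dm)}\big).$$

Since $D=d^sm^s$, the number of users is at most $n_s$.

Fix $(Q,S)$ and let $f_j=H_j-\omega a_j\in[-2,2]^{\mathcal V}$. By Hoeffding's lemma,

$$\mathrm{KL}(Q\|R_j)-\mathrm{KL}(Q\|R_{j+1})=\omega^2\langle Q,f_j\rangle-\log\langle R_j,e^{\omega^2f_j}\rangle\ge\omega^2\langle Q-R_j,f_j\rangle-2\omega^4 .$$

As $\mathrm{KL}(Q\|R_1)\le\log d$, summing gives $\frac1J\sum_j\langle Q-R_j,f_j\rangle\le3\omega^2$.

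Now average over a fresh user, the protocol and a uniform $j$. Let $\varphi$ be the probability that $R_j$ fails the audit. Apply Lemmas 3.2(ii) and 3.3 conditionally on the earlier iterations. They give $\mathbb E\langle Q-R_j,H_j\rangle\ge4\omega\varphi-2\omega^2$. Hence

$$4\varphi+\mathbb E\langle R_j-Q,a_j\rangle\le5\omega. \tag{6}$$

Admissibility and the choice of $a_j$ give $\langle R_j,(g_c)_S\rangle\le\langle R_j,a_j\rangle$. Therefore

$$\max_c\langle Q,(g_c)_S\rangle-\langle Q,a_j\rangle\le\max_c\langle Q-R_j,(g_c)_S\rangle+\langle R_j-Q,a_j\rangle .$$

The first term on the right never exceeds 2. By Lemma 3.2(i), its mean is at most $6\kappa K^{1/(2s)}+2\varphi$. By (6), the mean of the right side is at most
$$6\kappa K^{1/(2s)}+5\omega\le97s^{3/2}\sqrt{K^{1/s}/m}.\qquad\square$$

### C.5 Proof of Theorem 3.5

Every user reports at most once and is fresh for the policy they apply. For large $C$, step 1 uses at most $n_s$ users. The best action maximizes $\sum_vR[v]\log F[v]$ under box constraints and one sum constraint, which water-filling solves in polynomial time. All other steps act on arrays of size $O(D^2)$.

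Fix centers $P_c$ and weights $\lambda_c$, and let $\Phi_c=(1-\lambda_c)P_c+\lambda_c\widehat Q$ be the benchmark's estimates. With $N=(N_v)_v$, define

$$F_c=(1-\lambda_c)\min(P_c,B\mu)+\frac{\lambda_cN}m,\qquad F_c^+=F_c+\frac{\lambda_c}m\mathbb 1_X,\qquad \bar F_c=\Big(1-\frac1{2m}\Big)F_c+\frac{\mu_S}{4m}.$$

**Truncating the centers.** Let $\bar Q=\mathbb EQ$. By Lemma B.3, $\mu\ge\bar Q/12$ except with probability $1/d$. We always have $\mu\ge1/(2d)$. Hence $\mathbb E\max_v\bar Q[v]/\mu[v]\le14$.

Coordinatewise, $\Phi_c\le F_c^+\max\{1,P_c/(B\mu)\}$, so $\log\Phi_c\le\log F_c^++P_c/(B\mu)$. Since $Q$ is independent of $\mu$,

$$\mathbb E\max_c\langle Q,\log\Phi_c\rangle\le\mathbb E\max_c\langle Q,\log F_c^+\rangle+\frac{14K}B,\qquad\text{and}\quad\frac{14K}B\le\frac{14}m. \tag{7}$$

**The truncated centers are stable rules.** The vector $F_c$ has mass at most 1 and satisfies $F_c\le B\mu_S$. The vector $\mu_S$ has mass at most 2. So $\bar F_c$ satisfies the constraints in step 2, and $g_c=\frac1L\log(\bar F_c/\mu_S)$ is an admissible rule.

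As functions of $k=N_v$, both $\bar F_c[v]$ and $\mu_S[v]$ are affine with positive intercept and nonnegative slope. When $k\ge1$ increases by one, each logarithm increases by an amount in $[0,1/k]$. So $g_c$ changes by at most $1/k\le2/(k+1)$. At $k=0$ stability is automatic. Theorem 3.4, applied conditionally on $\mu$, gives

$$\mathbb E\max_c\langle Q,\log(\bar F_c/F^*)\rangle\le97Ls^{3/2}\sqrt{K^{1/s}/m}. \tag{8}$$

**The last token.** We claim that for all $c$ and $v$,

$$\log\frac{F_c^+[v]}{\widetilde Q[v]}\le\log\frac{\bar F_c[v]}{F^*[v]}+\frac2m+\frac{2L\,\mathbb 1[v=X]}{N_v+1}. \tag{9}$$

Normalization can only increase the output, so $\widetilde Q\ge(1-\frac1{2m})F^*$. Also $\bar F_c\ge(1-\frac1{2m})F_c$. There are three cases.

- If $v\ne X$, then $F_c^+[v]=F_c[v]$, and (9) follows.
- If $v=X$ and $N_v\ge1$, use $F_c^+[v]\le(1+1/N_v)F_c[v]$ as well.
- If $v=X$ and $N_v=0$, the left side is at most $\log(2m)\le L$. The first term on the right is at least $-L$.

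Lemma B.2 gives $\mathbb E\big[Q[X]/(N_X+1)\big]\le1/m$. Combining (7)–(9), the regret against these centers and weights is at most
$$97Ls^{3/2}\sqrt{K^{1/s}/m}+(16+2L)/m .$$
Since $L\le(s+4)\log m$, the KL bound follows.

**Coverage.** Use the same split into halves, with actions $\mathbb 1_W$ for $|W|\le h+m$. The best action is found by sorting. The rules $g_c(v,k)=\mathbb 1[v\in W_c\text{ or }k\ge1]$ are stable and admissible. They fall short of the benchmark only on the last token, which costs at most $\mathbb E\big[Q[X]\,\mathbb 1[N_X=0]\big]\le1/m$. Apply Theorem 3.4. □

### C.6 Proof of Proposition 3.6

Set $\omega=\beta/4$. Let $\mathcal G$ be the set of rules whose values are multiples of $\beta/(4s)$, so $\log|\mathcal G|=O(dms\log m)$. The score $(g^{\otimes s})^\top Mg^{\otimes s}$ is $2s$-Lipschitz in the sup norm and vanishes at $g=0$. Its maximum over $\mathcal G$ is therefore nonnegative, and is at least $2\omega$ when the audit fails.

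On a fresh cohort of size $b'$, apply the exponential mechanism [24] to the empirical scores, with privacy parameter $\sqrt{2\rho}$. This is $\rho$-zCDP [6]. Each user's score lies in $[-1,1]$. Selection loses $O(\log|\mathcal G|/(b'\sqrt\rho))$ in expectation, and sampling loses $O(\sqrt{\log|\mathcal G|/b'})$. For $b'=dm^{O(s)}/\sqrt\rho$, the total is at most $\omega^2$.

So $x=y=g^{\otimes s}$ has the guarantee that Appendix C.4 needs from PrivateCut. The arguments of C.4 and C.5 apply with $J=m^{O(s)}\log d$ iterations. □

## D Missing proofs from Section 4

Throughout, $\mathbb E_0$ denotes expectation under $\pi_0$.

### D.1 Proof of Lemma 4.2

Let $\Delta_i^\phi$ be $\Delta_i$ with each $Q[v]$ replaced by $Q[v]\phi(N_v)$. Generate a planted user by drawing $(Q,\mathcal S)$ under $\pi_0$ and applying the swaps to both. This multiplies $\Delta_i^\phi$ by $y_i'\operatorname{sign}\Delta_i$. Since $\mathbb Ey_iy_i'=\frac12$, the quantity in the lemma equals

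$$\frac12\sum_i\mathbb E_0\big[\operatorname{sign}(\Delta_i)\,\Delta_i^\phi\big]\ \ge\ \frac12\sum_i\mathbb E_0|\Delta_i|-\frac12\sum_i\mathbb E_0|\Delta_i-\Delta_i^\phi| . \tag{10}$$

Represent $Q$ by normalized independent Gamma variables. Their total has mean $\alpha$ and is independent of $Q$. So $\mathbb E_0|\Delta_i|=\mathbb E|Y|/\alpha$, where $Y$ is the difference of two independent Gamma variables of shape $k=\alpha/(2\ell)\ge1$. We have $\mathbb EY^2=2k$ and $\mathbb EY^4=12k^2+12k\le6(2k)^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{2k/6}$. Hence

$$\sum_i\mathbb E_0|\Delta_i|\ge\sqrt{\ell/(6\alpha)} .$$

The null law is invariant under swapping any single pair. So cross terms between different pairs vanish in $\mathbb E_0(\Delta_i-\Delta_i^\phi)^2$. Within a pair the cross term is nonpositive. Using $\alpha\le d$ for the third Dirichlet moment,

$$\sum_i\mathbb E_0(\Delta_i-\Delta_i^\phi)^2\le\sum_v\mathbb E_0\big[Q[v]^2\,\mathbb 1[N_v>0]\big]\le m\sum_v\mathbb E_0Q[v]^3\le\frac{6m}{\alpha^2}.$$

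By Cauchy–Schwarz, $\sum_i\mathbb E_0|\Delta_i-\Delta_i^\phi|\le\sqrt{6\ell m}/\alpha$. With $\alpha=144m$, expression (10) is at least $\sqrt{\ell/m}/(48\sqrt6)\ge\gamma$. □

### D.2 The likelihood ratio of one user

**Lemma D.1.** *Let $\Lambda_\sigma(\mathcal S)$ be the likelihood ratio of a dataset of $k\le d/2$ tokens under $\pi_\sigma$ against $\pi_0$. Then*
$$\Lambda_\sigma(\mathcal S)=1+\sum_{|U|\ge2s+2}c_U(\mathcal S)\,\sigma^U,$$
*where $U$ ranges over sets of pairs. The $c_U$ are orthogonal under $\pi_0$, and $\mathbb E_0c_U^2\le(2k/d)^{|U|}$. Moreover, the average of $\pi_\sigma$ over $\sigma$ is $\pi_0$.*

*Proof.* Swapping a block preserves $\pi_0$ and changes the sign of that block's imbalance only. So $d\pi_\sigma/d\pi_0=\psi(\operatorname{sign}\Delta)$, where $\psi$ is the density of $y'$ against uniform signs. Since $y'$ is $(2s+1)$-wise uniform,

$$\frac{d\pi_\sigma}{d\pi_0}=1+\sum_{|I|\ge2s+2}\widehat\psi(I)\prod_{i\in I}\operatorname{sign}\Delta_i .$$

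For almost every $Q$, $\operatorname{sign}\Delta_i$ is an odd function of the secret signs in block $i$. Every monomial $\sigma^U$ in the product for $I$ therefore has $|U|\ge|I|$. Averaging over $\sigma$ gives the last claim. Taking the conditional expectation given $\mathcal S$ gives the expansion. Since $\Lambda_\sigma\ge0$, we get $|c_U|\le\mathbb E_\sigma\Lambda_\sigma=1$.

Let $\tau\in\{\pm1\}^{d/2}$ act on tokens by swapping the pairs with $\tau_{ij}=-1$. This preserves the null law, and $\Lambda_{\tau\sigma}(\tau\mathcal S)=\Lambda_\sigma(\mathcal S)$. So $c_U(\tau\mathcal S)=\tau^Uc_U(\mathcal S)$, and averaging over $\tau$ proves orthogonality.

Swapping a pair that does not occur in $\mathcal S$ leaves $\mathcal S$ unchanged. Hence $c_U(\mathcal S)=0$ unless every pair in $U$ occurs in $\mathcal S$. The pairs that occur form an exchangeable subset of size at most $k$ among the $d/2$ pairs. This subset contains $U$ with probability at most $(2k/d)^{|U|}$. □

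For datasets of $m$ tokens, Bessel's inequality now gives, for every function $\xi$,

$$\mathbb E_\sigma\Big(\mathbb E_0\big[(\Lambda_\sigma-1)\xi\big]\Big)^2=\sum_U\big(\mathbb E_0[c_U\xi]\big)^2\le\Big(\frac{2m}d\Big)^{2s+2}\,\mathbb E_0\xi^2 . \tag{11}$$

### D.3 Proof of Lemma 4.3

In hybrid $i\in\{0,\dots,n\}$, the secret $\sigma$ is uniform. The users in $\{1,\dots,i\}\setminus\{u\}$ come from $\pi_0$, and all others come from $\pi_\sigma$. Hybrid 0 is the planted experiment. By the last claim of Lemma D.1, hybrid $n$ is the null experiment once $\sigma$ is forgotten.

Compare hybrids $i-1$ and $i$, for $i\ne u$. Let $\mathcal H$ be the server's state at the start of the round containing user $i$. It determines $f$ and the law of $Z$. The joint law of $\mathcal H$, $\sigma$ and everything held by the other users is the same in both hybrids. Given these, the transcript is a randomized function of $f(\mathcal S_i)+Z$.

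The two hybrids therefore differ by at most $\mathbb E\,\nu(\sigma,\mathcal H)$. Here $\nu$ is the total variation distance between the laws of $f(\mathcal S)+Z$ for a planted and a null dataset.

Fix $\mathcal H$. Let $Y\sim f(\perp)+Z$, and let $q(\cdot\mid\mathcal S)$ be the density of $f(\mathcal S)+Z$ against the law of $Y$. Privacy at order 2 gives $\mathbb E_Y(q(Y\mid\mathcal S)-1)^2\le e^{2\rho}-1$. Also,

$$2\nu=\mathbb E_Y\Big|\mathbb E_0\big[(\Lambda_\sigma(\mathcal S)-1)(q(Y\mid\mathcal S)-1)\big]\Big| .$$

Jensen's inequality and (11) give $\mathbb E_\sigma\nu^2\le\frac14(e^{2\rho}-1)(2m/d)^{2s+2}$.

It remains to handle the dependence of $\mathcal H$ on $\sigma$. All users in earlier rounds are null, except possibly $u$. If $u$ were deleted, $\mathcal H$ would be independent of $\sigma$. Given $(\sigma,\mathcal S_u)$, the true law of $\mathcal H$ has density with second moment at most $e^{2\rho}$ against that law, by privacy. Cauchy–Schwarz gives

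$$\mathbb E\,\nu(\sigma,\mathcal H)\le\tfrac12e^\rho\sqrt{e^{2\rho}-1}\,\Big(\frac{2m}d\Big)^{s+1}\le4\sqrt\rho\,\Big(\frac{2m}d\Big)^{s+1}.$$

Sum over $i$. □

### D.4 Proofs of Theorem 4.1 and Corollary 4.4

We bound the regret averaged over $\sigma$. Some $\sigma$ then attains the bound.

**KL: the benchmark gains over $F_0$.** Use the at most $K$ centers $P_y[v]=(1+\frac\gamma2\chi_v)/d$, with weight $\lambda=m/(\alpha+m)$. Assign each user to their own $y$. The finetuned estimate $F_y$ satisfies
$$\frac{F_y[v]}{F_0[v]}=1+\frac\gamma2\chi_v\,\phi(N_v),\qquad\phi(k)=\frac{\alpha/d}{\alpha/d+k}.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, Lemma 4.2 gives, for every $\sigma$,

$$\mathrm{OPT}_K(\pi_\sigma)\le\mathbb E\,\mathrm{KL}(Q\|F_0)-\gamma^2/4 . \tag{12}$$

**KL: the protocol does not.** For a user $u$, let $V=\langle Q_u,\widetilde Q_u/F_0\rangle\in[0,2d]$. By Jensen's inequality,
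$$\mathrm{KL}(Q_u\|F_0)-\mathrm{KL}(Q_u\|\widetilde Q_u)\le\log V .$$
Under $\pi_0$, the output is independent of $Q_u$ given $\mathcal S_u$. Hence $\mathbb E_0V=1$.

Let $\mathbb P_1$ and $\mathbb P_0$ be the planted and null laws from Lemma 4.3. Their common part $\mathbb P_1\wedge\mathbb P_0$ has mass at least $1-\eta$. Therefore

$$\mathbb E_1\log V\le\int(V-1)\,d(\mathbb P_1\wedge\mathbb P_0)+\eta\log(2d)\le\eta\,\big(1+\log(2d)\big).$$

We have $\gamma^2\ge1/(120^2m)$. For small $c$, the assumption on $n$ makes the right side at most $\gamma^2/8$. By (12), the regret is at least $\gamma^2/8=\Omega(K^{1/s}/m)$.

**Coverage.** Write $Q(\mathcal S)$ for the mass of the tokens seen. Let $V_0=\mathbb E_0[(1+Q(\mathcal S))/2]$. Swaps only relabel tokens, so this expectation is the same under $\pi_\sigma$.

Use the dictionaries $W_y=\{v:\chi_v=1\}$, which have size $d/2$. Lemma 4.2 with $\phi(k)=\mathbb 1[k=0]$ gives
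$$\mathbb E\,Q(W_y\cup\mathcal S)\ge V_0+\gamma/2 .$$

Under $\pi_0$, there are at least $d-m$ unseen tokens. They share one posterior mean, which is at most $1/d$. So any output of size $d/2+m$ has expected coverage at most $V_0+3m/(2d)$. By Lemma 4.3, the regret is at least $\gamma/2-3m/(2d)-\eta$. For large $C$ and small $c$, this is at least $\gamma/4$. □

**Corollary 4.4.** For the upper bound, apply Theorem 3.5 with $s=\lfloor a\rfloor+1$. Then $K^{1/s}/m=m^{-\Omega(1)}$ and $n_s=d^{s+o(1)}$.

For the lower bound, apply Theorem 4.1 with $s=\lfloor a\rfloor$ and $m^s\le K$ clusters. Regret is nondecreasing in the number of clusters, so it stays above a constant for up to $d^{s+1-o(1)}$ users. □

### D.5 Proof of Proposition 4.5

(i) Run the algorithm on the first $m$ tokens of $n$ users and pick one user at random. Mix that user's output with $F_0$, giving $F_0$ weight $\gamma^2/32$. Evaluate the log-ratio of the mixture to $F_0$ at the user's extra token.

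This statistic has absolute value $O(\log d)$. Under $\pi_0$ its mean is at most zero, because $F_0$ is the law of the extra token given the data. Under each $\pi_\sigma$, inequality (12) shows that its mean is at least $\gamma^2/4-\gamma^2/8-\gamma^2/16=\Omega(1/m)$. Average it over $O(m^2\log^2d)$ disjoint groups and apply Hoeffding's inequality.

(ii) For independent secrets $\sigma$ and $\sigma'$, Lemma D.1 gives

$$\Psi:=\mathbb E_0\big[(\Lambda_\sigma-1)(\Lambda_{\sigma'}-1)\big]=\sum_U\big(\mathbb E_0c_U^2\big)\,(\sigma\sigma')^U .$$

By Lemma B.1(b), and Lemma D.1 with $k=m+1$,

$$\|\Psi\|_{L^t}^2\le\sum_{j\ge2s+2}t^j\,\frac{(d/2)^j}{j!}\Big(\frac{2(m+1)}d\Big)^{2j}=\sum_{j\ge2s+2}\frac{x^j}{j!}\le x^{2s+2}.$$

The likelihood ratio of all $n'$ users is $\mathbb E_\sigma\prod_u\Lambda_\sigma(\mathcal S_u)$. Its projection onto mean-zero statistics of samplewise degree at most $t$ is
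$$\sum_{1\le|I|\le t}\mathbb E_\sigma\prod_{u\in I}\big(\Lambda_\sigma(\mathcal S_u)-1\big).$$
The terms are orthogonal, so the squared norm of the projection is

$$\sum_{k=1}^t\binom{n'}k\,\mathbb E\,\Psi^k\le\sum_{k\ge1}\frac{(n'x^{s+1})^k}{k!}=e^{n'x^{s+1}}-1 .$$

Cauchy–Schwarz completes the proof. □
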